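# Complementarity Problems And Indefinite Matrices: The Number Of Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bhimashankaram, Parthasarathy, Murthy and Murthy proved that the semidefinite linear complementarity problem for the map $X\mapsto AXA^t$ has exactly one solution for every symmetric $Q$ precisely when $A$ is positive or negative definite. In this article we determine, for every real square matrix $A$, all the numbers of solutions that occur as $Q$ varies. If $A$ is not definite but is semidefinite or symmetric, they are $0$, $1$ and $\infty$. If $A$ is neither semidefinite nor symmetric and has rank $r$, they are $\infty$ and all the integers from $0$ to $\binom{r}{\lfloor r/2\rfloor}$, and each of these integers occurs on an open set of matrices $Q$. We also show that there is exactly one solution for almost every $Q$ if, and only if, $A$ is nonsingular, semidefinite and not skew-symmetric.

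*Key words:* Semidefinite complementarity problems, multiplicative transformation, number of solutions, invariant subspaces.

## 1. Introduction

A matrix $A\in\mathbf R^{n\times n}$, symmetric or not, is called *definite* if $x^tAx\neq0$ for all $x\ne0$. It is *indefinite* if $x^tAx$ takes both signs, and *semidefinite* otherwise. Given a symmetric matrix $Q$, the semidefinite linear complementarity problem $SDLCP(Q,L_A)$ for the multiplicative transformation $L_A(X)=AXA^t$ asks for a symmetric $X$ with

$$X\succeq0,\qquad Y=AXA^t+Q\succeq0,\qquad XY=0.$$

For the ordinary linear complementarity problem, the study of the number of solutions is classical (see Murty [8]). In the semidefinite setting, Gowda and Song [5] introduced the $\boldsymbol Q$-property (a solution for every $Q$) and the GUS property (exactly one solution for every $Q$). Bhimashankaram, Parthasarathy, Murthy and Murthy [3, Theorem 17] proved that $L_A$ has the GUS property if, and only if, $A$ is definite.

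Other work on $L_A$ concerns existence. The $\boldsymbol Q$-property was characterized for symmetric $A$ in [9] and for normal $A$ in [1]. To our recollection, Balaji later proved that it is equivalent to definiteness for arbitrary $A$. That equivalence follows from our results, and we do not claim it as new. Recently Sivakumar [10] decided when feasibility implies solvability for $A$ of rank one. These results do not say how many solutions there can be when $A$ is not definite.

In this article we answer that question for every $A$. With $r$ the rank of $A$, the numbers of solutions that occur are exactly the following (Theorem 14).

| Matrix $A$ | Numbers of solutions |
|---|---|
| definite | $1$ |
| not definite, but semidefinite or symmetric | $0,\ 1,\ \infty$ |
| indefinite and nonsymmetric | $0,1,2,\dots,\binom r{\lfloor r/2\rfloor},\ \infty$ |

The first line is the theorem of [3]. The last line holds for each individual matrix, however close it is to a semidefinite or a symmetric one. We also characterize the matrices that give a unique solution for almost every $Q$, and we show that they are recognized by solvability on a dense set of nonsingular $Q$ of any one indefinite inertia (Corollary 16).

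Several of our tools are borrowed. Describing solutions by invariant subspaces is standard for Riccati equations [6]. The second half of Lemma 4 reproves the known description of isolated invariant subspaces [4]. Theorem 7 uses the familiar Lyapunov argument behind the inertia theorems of Chen and Wimmer. Triangular forms under congruence with control of the diagonal signs go back to Ballantine [2] and also appear in McCammond and Paolini [7]; Lemmas 10 and 11 are the variants we need. The main new step is Proposition 12, where we split a Jordan block so that solutions can be removed one at a time.

Section 2 fixes the notation. Section 3 bounds the number of isolated solutions. Section 4 treats semidefinite and symmetric matrices. Section 5 contains the constructions and the main theorem.

## 2. Notation and Preliminaries

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$, and let $\nu(Q)$ be the number of negative eigenvalues of $Q\in\mathcal S^n$. The nonsingular $Q$ with $\nu(Q)=k$ form an open set $\mathcal S^n_k$. We write $c(Q,A)\in\{0,1,\dots,\infty\}$ for the number of solutions of $SDLCP(Q,L_A)$.

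If the columns of $U$ are a basis of a subspace $W$, we call $U^tAU$ a *compression* of $A$ to $W$. It is determined by $W$ up to congruence. A nonzero vector $v$ is *isotropic* for $A$ if $v^tAv=0$.

**Definition 1.** A matrix is *mixed* if it is indefinite and not symmetric. For a given $A$, an integer $j$ *persists* (in $\mathcal S^n_k$) if $c(Q,A)=j$ for all $Q$ in some nonempty open subset of $\mathcal S^n$ (of $\mathcal S^n_k$).

We shall use the following facts.

**Fact 1.** We have $c(Q,-A)=c(Q,A)$. Also $c(P^tQP,P^tAP)=c(Q,A)$ for nonsingular $P$, by the substitution $X\mapsto P^{-1}XP^{-t}$.

**Fact 2.** If $A'=U^tAU$ is a compression of $A$, then the matrix $A'\oplus0$ of order $n$ is a limit of matrices congruent to $A$. To see this, complete $U$ to a nonsingular matrix $[U,V]$ and use $P=[U,\epsilon V]$.

**Fact 3.** Suppose $Q$ is negative definite on a subspace $E$ of dimension $\nu(Q)$. Then $\mathbf R^n=E\oplus(QE)^\perp$, and $Q$ is positive semidefinite on $(QE)^\perp$. Consequently, if $z\in(QE)^\perp$ and $z^tQz\le0$, then $Qz=0$.

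## 3. SDLCP and Invariant Subspaces

In this section $A\in\mathbf R^{n\times n}$ and $Q\in\mathcal S^n$ are arbitrary. Either may be singular.

**Definition 2.** A subspace $E$ is *admissible* if $\dim E=\nu(Q)$, $Q$ is negative definite on $E$, and $QE\subseteq AE$.

For such $E$, the matrix $Q$ is injective on $E$. Hence so is $A$, and $QE=AE$. If $U$ is a basis matrix of $E$, then $QU=AUC$ for some $C$. With $B=U^tAU$ we have $BC=U^tQU\prec0$, so $B$ is nonsingular. Put

$$X_E=-UB^{-1}(U^tQU)B^{-t}U^t,\qquad X_{\{0\}}=0.$$

This matrix is positive semidefinite with range $E$. It does not depend on the basis, and it depends continuously on $E$.

**Proposition 3.** If $E$ is admissible, then $X_E$ solves $SDLCP(Q,L_A)$. If $X$ is a solution not of this form, then $Q$ is singular and $X$ is not isolated. In particular, for nonsingular $Q$, $c(Q,A)$ is the number of admissible subspaces.

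**Proof.** Let $Y=AX_EA^t+Q$. Since $X_E=-UCB^{-t}U^t$, we get $YU=-AUC+QU=0$. For $w\in(QE)^\perp=(AE)^\perp$, Fact 3 gives $w^tYw=w^tQw\ge0$. Hence $Y\succeq0$ and $X_EY=0$.

Conversely, let $X$ be a solution with range $E$, and let $Y=AXA^t+Q$. If $X=0$, then $Q\succeq0$ and $E$ is admissible. Otherwise write $X=UZU^t$ with $U$ a basis matrix of $E$ and $Z\succ0$, and put $B=U^tAU$. From $YU=0$ we obtain

$$QU=-AUZB^t,\qquad U^tQU=-BZB^t. \tag{1}$$

Suppose $B$ is nonsingular. Then $Q$ is negative definite on $E$, and $(AE)^\perp$ is a complement of $E$ on which $w^tQw=w^tYw\geq 0$. So $E$ is admissible, and (1) gives $X=X_E$.

Suppose $B$ is singular. By (1), $QU$ does not have full column rank, so $Q$ is singular. Take $a\neq0$ with $Ba=0$ and put $v=Ua$. Then $Av\perp E$, so $X+svv^t$ is a solution for every $s\ge0$. □

Below, a *primary component* of a real operator is the generalized kernel belonging to one real irreducible factor of its characteristic polynomial. Every invariant subspace is the direct sum of its intersections with the primary components.

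**Lemma 4.** Let $F$ be the sum of all admissible subspaces, and suppose $X_E$ is an isolated solution.

(i) $A$ and $Q$ are injective on $F$. Hence $Qx=AMx$ defines an invertible operator $M$ on $F$, and all admissible subspaces are $M$-invariant.

(ii) For each primary component $G$ of $M$, either $E\cap G$ is $\{0\}$ or $G$, or the $M$-invariant subspaces of $G$ form a chain.

**Proof.** We may assume $k=\nu(Q)\ge1$. Negative definiteness is an open condition, and $E\mapsto X_E$ is continuous and injective. Therefore:

($*$) $E$ is not a limit of $k$-dimensional subspaces $E'\ne E$ with $QE'\subseteq AE'$.

(i) Since $QF=AF$, it suffices to exclude $\dim AF<\dim F$. Assume this inequality. Define $C$ on $E$ by $Qx=ACx$, and let $E_0$ be a maximal proper $C$-invariant subspace of $E$. On $E/E_0$, the operator $C$ has either a real eigenvalue $\lambda_0$ (dimension one) or a nonreal eigenvalue $\lambda_0$ (dimension two). Let $\mathbf K$ be $\mathbf R$ or $\mathbf C$ accordingly. For $\lambda\in\mathbf K$, the matrix $Q-\lambda A$ induces a map

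$$\Phi(\lambda):(F/E_0)\otimes\mathbf K\longrightarrow(AF/AE_0)\otimes\mathbf K$$

into a space of smaller dimension. The kernel of $\Phi(\lambda_0)$ contains a vector $z_0$ whose real and imaginary parts span $E/E_0$.

Let $(\lambda,z)$ be close to $(\lambda_0,z_0)$ with $\Phi(\lambda)z=0$. The real and imaginary parts of $z$ span $E'/E_0$ for a $k$-dimensional $E'$ close to $E$, and $QE'\subseteq AE'$. If $E'=E$, then $z$ is an eigenvector of $C$ on $(E/E_0)\otimes\mathbf K$ with eigenvalue $\lambda$. This forces $\lambda=\lambda_0$ and $z\in\mathbf Kz_0$.

If $\dim\ker\Phi(\lambda_0)\ge2$, we can take $\lambda=\lambda_0$ and $z\notin\mathbf Kz_0$. Otherwise $\Phi(\lambda_0)$ is onto and has a right inverse $R$. We can then take $\lambda\ne\lambda_0$ and
$$z=z_0-R(\Phi(\lambda)R)^{-1}\Phi(\lambda)z_0.$$
Both choices contradict ($*$).

(ii) Let $\lambda$ be an eigenvalue of $M$ on $G$ and let $\mathbf K=\mathbf R(\lambda)$. The semisimple part of $M$ makes $G$ a $\mathbf K$-vector space on which $M=\lambda I+D$ with $D$ nilpotent. The $M$-invariant subspaces of $G$ are the $D$-invariant $\mathbf K$-subspaces.

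Suppose $W=E\cap G$ is neither $\{0\}$ nor $G$. Then $D$ induces a map between nonzero $\mathbf K$-spaces,

$$\delta:D^{-1}(W)/W\longrightarrow W/DW.$$

If $\delta$ sent a line $W_1/W$ into a hyperplane $W_0/DW$, we would have $DW_1\subseteq W_0$. Every $\mathbf K$-subspace between $W_0$ and $W_1$ would then be invariant, and moving $W$ among them would contradict ($*$). Hence $W/DW$ has dimension one and $\delta$ is injective. Injectivity gives $\ker D\subseteq W$, so $\dim\ker D=\dim W/DW=1$. Thus $D$ is a single Jordan block, and its invariant subspaces form a chain. □

**Theorem 5.** If $A$ has rank $r$ and $\nu(Q)=k$, then $SDLCP(Q,L_A)$ has at most $\binom rk$ isolated solutions.

**Proof.** By Proposition 3, every isolated solution is some $X_E$. If there is one, then $\dim F\le r$ by Lemma 4(i). By Lemma 4(ii), such an $E$ is determined by the numbers $\dim(E\cap G)$, hence by the characteristic polynomial of $M|_E$. This is a monic divisor of degree $k$ of the characteristic polynomial of $M$, and there are at most $\binom rk$ of those. □

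## 4. SDLCP and Semidefinite Matrices

Suppose $A$ is positive semidefinite, and $M$ is an operator on a subspace on which $Q=AM$. Along a trajectory $x(s)=e^{sM}x$ we have

$$\frac{d}{ds}\,x(s)^tQx(s)=2\,(Mx(s))^tA\,(Mx(s))\ge0. \tag{2}$$

In particular, in an invariant subspace on which $Q$ is negative definite, all trajectories are bounded for $s\ge0$.

**Theorem 6.** If $A$ is semidefinite or symmetric, then $SDLCP(Q,L_A)$ has at most one isolated solution for each $Q\in\mathcal S^n$. Hence $c(Q,A)\in\{0,1,\infty\}$.

**Proof.** Let $X_E$ be isolated and let $E'$ be admissible. Take $M$ from Lemma 4 and put $F'=E+E'$. For each primary component $G$, the subspaces $E\cap G$ and $E'\cap G$ are nested. So each primary component of $M|_{F'}$ lies in $E$ or in $E'$, and $Q$ is negative definite on it. We claim that $Q$ is negative semidefinite on $F'$.

If $A$ is symmetric, then $x^tQMy=(Mx)^tA(My)=(Mx)^tQy$ on $F'$. Distinct primary components are therefore $Q$-orthogonal, and the claim follows.

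If $A$ is semidefinite, we may take it positive semidefinite by Fact 1. In each primary component of $M|_{F'}$ the trajectories are bounded for $s\geq 0$. So they either tend to zero or have the form $a\cos\omega s+b\sin\omega s$, with different $\omega>0$ for different components. Expand $x(s)^tQx(s)$ according to the components of $x\in F'$. The diagonal terms are nonpositive and the cross terms have mean zero. By (2),

$$x^tQx\le\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau x(s)^tQx(s)\,ds\le0 .$$

This proves the claim.

By Fact 3, $Q$ annihilates $F'\cap(QE)^\perp$. This subspace is zero by Lemma 4(i). Thus $F'=E$, and so $E'=E$. □

**Theorem 7.** If $A$ is nonsingular, semidefinite and not skew-symmetric, then $c(Q,A)=1$ for all $Q$ outside a closed set of measure zero.

**Proof.** Take $A$ positive semidefinite. Let $K=\ker(A+A^t)$, of dimension $d\le n-1$. Call $Q$ *exceptional* if it is singular or if $M=A^{-1}Q$ has an eigenvector $z\in K+iK$.

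We count dimensions in the second condition. For a real eigenvalue $\lambda$ we may take $z$ real. The pair $(\lambda,\mathbf Rz)$ has $d$ parameters, and the linear system $Qz=\lambda Az$ in the unknown $Q$ has rank $n>d$. For nonreal $\lambda$, the real and imaginary parts of $z$ are independent. The pair $(\lambda,\mathbf Cz)$ has $2d$ real parameters, and the system has real rank $2n-1>2d$. So the exceptional matrices form a semialgebraic set of dimension less than $\dim\mathcal S^n$. Its closure has measure zero.

Let $Q$ be nonexceptional. If $Mz=\lambda z$ with $z\neq 0$, then $\lambda^{-1}z^*Qz=z^*Az$ has positive real part, so $\lambda$ is not purely imaginary. Thus $\mathbf R^n=E_-\oplus E_+$, where $E_-$ and $E_+$ are the spectral subspaces of $M$ for the open left and right half-planes.

For $0\ne x\in E_-$, the function $x(s)^tQx(s)$ is nondecreasing and tends to $0$ as $s\to\infty$. It is not constant on $[0,\infty)$: otherwise, by (2), the vectors $Mx(s)$ would span a nonzero invariant subspace inside $K$. Hence $x^tQx<0$. Letting $s\to-\infty$ shows in the same way that $Q$ is positive definite on $E_+$. So $E_-$ is admissible.

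Any admissible subspace has bounded forward trajectories, so it lies in $E_-$ and equals it. Now apply Proposition 3. □

## 5. SDLCP and Indefinite Matrices

We first show how to transfer a count from a compression of $A$ to $A$ itself.

**Definition 8.** Let $Q\in\mathcal S^n_k$ and $N=Q^{-1}A$. A *candidate* is a $k$-dimensional $N$-invariant subspace on which $Q$ is negative semidefinite. The pair $(Q,A)$ is *regular* if every candidate $E$ has two properties:

- $Q$ is negative definite on $E$;
- no eigenvalue of $N|_E$ is zero or an eigenvalue of the operator induced on $\mathbf R^n/E$.

**Lemma 9.** (i) Near a regular pair, $c$ is finite and constant as a function of both arguments.

(ii) Let $A'$ be a nonsingular compression of $A$, and let $(Q',A')$ be regular with $\nu(Q')=k$. Then $c(Q',A')$ persists in $\mathcal S^n_k$ for $A$.

**Proof.** (i) For nonsingular $Q$, the condition $QE\subseteq AE$ means $NE=E$. So for a regular pair the admissible subspaces are the candidates. They are spectral subspaces of $N$, hence finite in number. Each continues to a nearby spectral subspace for nearby pairs, and this continuation is admissible.

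Conversely, let $E_l$ be admissible for pairs $(Q_l,A_l)\to(Q,A)$. By compactness of the Grassmannian, a subsequence converges to a candidate $E$. Along it, the eigenvalues of $Q_l^{-1}A_l$ on $E_l$ tend to those of $N|_E$. So $E_l$ is eventually the continuation of $E$. Proposition 3 now gives (i).

(ii) For the pair $(Q'\oplus I,A'\oplus0)$ we have $N=N'\oplus0$ with $N'$ nonsingular. Every invariant subspace splits accordingly, and the second part of a candidate is zero. So this pair is regular and has the same count as $(Q',A')$. Apply (i), Fact 2 and Fact 1. □

The next two lemmas put a mixed matrix into a convenient triangular form.

**Lemma 10.** Let $A$ be nonsingular and mixed, of order $m\ge3$.

(i) The planes $P$ such that $Av$ and $A^tv$ are independent for all nonzero $v\in P$ are dense among all planes.

(ii) $A$ has a nonsingular mixed compression of order $m-1$ whose determinant has either prescribed sign.

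**Proof.** (i) The vectors to be avoided lie in the finitely many real eigenspaces $\ker(A^t-\mu A)$ of $A^{-1}A^t$, where $\mu\neq0$. It suffices to show that each has codimension at least two. For $\mu=1$, the matrix $A^t-A$ is nonzero and skew-symmetric, so it has rank at least two. For $\mu=-1$, the same holds because $A^t+A$ is symmetric and indefinite. For any other $\mu$, transposition shows that the eigenspaces for $\mu$ and $1/\mu$ have equal dimension. Their codimension is then at least $m/2>1$.

(ii) Choose a plane as in (i) on which $A$ is indefinite, and an isotropic $v$ in it. Put $y_0=Av$, so that $v\in y_0^\perp$. Since $(A+A^t)v$ is not a multiple of $y_0$, some $w\in y_0^\perp$ has $w^t(A+A^t)v\ne0$. The vectors $v+sw$ with small $s$ show that $A$ is indefinite on $y_0^\perp$. The same then holds on $y^\perp$ for all $y$ near $y_0$.

By Cramer's rule, the determinant of the compression to $y^\perp$ has the sign of $\det A\cdot y^tA^{-1}y$. The quadratic form $y^tA^{-1}y$ is indefinite and vanishes at $y_0$, so it takes both signs in every neighbourhood of $y_0$.

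Finally, if the compression to $y^\perp$ is symmetric, then $A-A^t=yz^t-zy^t$ for some $z$. In that case $A-A^t$ has rank two and $y$ lies in its range. So we need only avoid a proper subspace when choosing $y$. □

**Lemma 11.** Let $A$ be nonsingular and mixed, of order $m$, and let $1\le k\le m-1$. Then $A$ is congruent to an upper triangular matrix $T=(t_{ij})$ such that

(a) $t_{ii}<0$ for $i\le k$, and $t_{ii}>0$ for $i\ge k+2$;

(b) $T$ is indefinite on $P=\operatorname{span}(e_k,e_{k+1})$;

(c) $t_{ij}\ne0$ for all $i\le j$;

(d) if $k\ge2$, then $e_{k-1}^tTv\ne0$ for every $v\in P$ isotropic for $T$.

**Proof.** We construct a basis $u_1,\dots,u_m$ and put $t_{ij}=u_i^tAu_j$.

Let $V$ be a subspace of dimension at least three with a nonsingular mixed compression, and take a hyperplane $W\subset V$ from Lemma 10(ii). There is a $u\in V\setminus W$ with $w^tAu=0$ for all $w\in W$. Placing $u$ before a basis of $W$ makes the compression to $V$ block upper triangular. Comparing determinants, we can prescribe the sign of $u^tAu$. Alternatively, we can require $u^tAw=0$ and place $u$ after $W$.

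Start from $\mathbf R^m$, replacing $V$ by $W$ at each step. Use the first operation to obtain $u_1,\dots,u_{k-1}$, and the second to obtain $u_m,\dots,u_{k+2}$, with the signs in (a). In the remaining plane choose $u_k$ with $u_k^tAu_k<0$, and $u_{k+1}\neq0$ with $u_{k+1}^tAu_k=0$. Then $T$ is upper triangular and satisfies (a) and (b). Its diagonal entries are nonzero because $A$ is nonsingular.

Among all such bases choose one for which $T$ has the most nonzero entries. For small $s\neq0$, replace $u_i,u_{i+1}$ by

$$u_i+su_{i+1},\qquad u_{i+1}-\frac{s\,t_{i+1,i+1}}{t_{ii}+s\,t_{i,i+1}}\,u_i .$$

This preserves triangularity, (a) and (b), and nonzero entries stay nonzero. Consider the graph that joins $p<q$ when $t_{pq}\ne0$. If a third index were joined to exactly one of $i,i+1$, it would now be joined to both, contradicting maximality. So the graph is invariant under all adjacent transpositions. It has an edge because $A$ is not symmetric. Hence it is complete, which is (c).

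Let $k\ge2$. The compression to $Z=\operatorname{span}(u_{k-1},u_k,u_{k+1})$ is nonsingular and mixed. Move the plane $\operatorname{span}(u_k,u_{k+1})$ slightly inside $Z$ so that it satisfies Lemma 10(i) for this compression. Choose a new $u_k$ in it, close to the old one. The triangularity equations have full rank, so they give a new $u_{k+1}$ in the plane and a new $u_{k-1}$ in $Z$, both close to the old vectors. The matrix $T$ stays triangular and (a)–(c) persist.

Let $T_Z$ be the new $3\times3$ block and let $v\in P$ be isotropic. Then $v^tTv=0$ and $v^tTe_{k-1}=0$. If also $e_{k-1}^tTv=0$, then $T_Zv$ and $T_Z^tv$ would both be orthogonal to $v$ and $e_{k-1}$ in $\mathbf R^3$. They would be dependent, contrary to the choice of the plane. This proves (d). □

We now construct problems with a prescribed number of solutions.

**Proposition 12.** Let $A$ be nonsingular and mixed, of order $m$, and let $1\le k\le m-1$. For every integer $j$ with $\binom{m-1}k\le j\le\binom mk$, there is a $Q\in\mathcal S^m_k$ such that $(Q,A)$ is regular and $c(Q,A)=j$.

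**Proof.** Counts and regularity are invariant under congruence, so we may take $A=T$ as in Lemma 11. By (b) and (c), the polynomial

$$h(x)=t_{kk}x^2+t_{k,k+1}x+t_{k+1,k+1}$$

has two distinct nonzero real roots. Each root $\xi$ gives an isotropic vector $v=\xi e_k+e_{k+1}$, and these two vectors span $P$. So by (c) we can choose $\xi$ with

$$v^tTe_{k+2}\ne0\quad\text{if }k+2\le m. \tag{3}$$

Put $\gamma=t_{k,k+1}/t_{kk}$ and

$$\mu_0=1+\frac\gamma\xi=-\frac{t_{k+1,k+1}}{t_{kk}\,\xi^2}. \tag{4}$$

Then $\mu_0\neq0,1$, and $t_{k+1,k+1}/\mu_0>0$. For $(\epsilon,\mu)$ near $(0,\mu_0)$ define

$$\lambda_{k+1}=\mu,\qquad\lambda_i=1+2^i\epsilon\ \ (i\ne k+1),\qquad Q=\operatorname{diag}(t_{ii}/\lambda_i),\qquad N=Q^{-1}T .$$

By (a), $Q\in\mathcal S^m_k$. The matrix $N$ is upper triangular with diagonal $\lambda_1,\dots,\lambda_m$. Write $Q_0,N_0$ for the values at $(0,\mu_0)$, and put $V_i=\operatorname{span}(e_1,\dots,e_i)$ and $V_0=\{0\}$. By (4), $v^tQ_0v=0$.

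*Step 1: $N_0$ is nonderogatory.* The eigenvalue $\mu_0$ is simple. The eigenspace for $1$ is the kernel of $R=T-Q_0$, whose diagonal vanishes except in position $k+1$.

Let $Rx=0$. Rows $m-1,\dots,k+2$ and (c) give successively $x_i=0$ for $i\ge k+3$. Next, $v^tRe_i=0$ for $i\le k$ and $v^tRv=0$, so also $v^tRe_{k+1}=0$. Hence $v^tRx=0$ and (3) give $x_{k+2}=0$, if this coordinate exists. Rows $k,\dots,1$ then give $x_{k+1}=\dots=x_2=0$. So the kernel is $V_1$.

*Step 2: the invariant subspaces.* Having a cyclic vector is an open condition, so $N$ is nonderogatory near $(0,\mu_0)$. For an index set $\alpha$ of size $k$ put

$$p_\alpha(z)=\prod_{i\in\alpha}(z-\lambda_i),\qquad E_\alpha=\ker p_\alpha(N).$$

This kernel has constant dimension $k$, so it depends smoothly on $(\epsilon,\mu)$. For $\epsilon\ne0$ the eigenvalues of $N$ are distinct and nonzero. The $E_\alpha$ are then distinct, and they are all the $k$-dimensional invariant subspaces.

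If $k+1\notin\alpha$, then $E_\alpha=V_k$ at $\epsilon=0$. So these $\binom{m-1}k$ subspaces are admissible for all parameters near $(0,\mu_0)$.

Now consider the $L=\binom{m-1}{k-1}$ sets $\alpha$ containing $k+1$. Put
$$v(\mu)=\frac{\gamma}{\mu-1}e_k+e_{k+1},$$
so that $v(\mu_0)=v$. At $\epsilon=0$ we have $Nv(\mu)-\mu v(\mu)\in V_{k-1}$. Therefore, at $\epsilon=0$,

$$E_\alpha=V_{k-1}\oplus\mathbf Rv(\mu),\qquad \mu\,v(\mu)^tQv(\mu)=h\Big(\frac\gamma{\mu-1}\Big). \tag{5}$$

This direct sum is orthogonal both for $Q$ and for the Euclidean inner product. Define

$$f_\alpha(\epsilon,\mu)=\max\{x^tQx:\ x\in E_\alpha,\ \|x\|=\|v\|\}.$$

Then $E_\alpha$ is admissible if $f_\alpha<0$, and it is not a candidate if $f_\alpha>0$.

At $(0,\mu_0)$, the largest eigenvalue of the form $Q$ on $E_\alpha$ is $0$. It is simple, with eigenvector $v$. So near this point $f_\alpha=w_\alpha^tQw_\alpha$ for a smooth $w_\alpha\in E_\alpha$ with $w_\alpha(0,\mu_0)=v$. By (5), $f_\alpha(0,\mu)$ does not depend on $\alpha$. It changes sign at $\mu_0$, because $\xi$ is a simple root of $h$.

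*Step 3: the functions $f_\alpha$ separate.* Let $\alpha\ne\beta$ both contain $k+1$, which forces $k\geq2$. A dot will denote $\partial/\partial\epsilon$ at $(0,\mu_0)$. Put

$$s_\alpha=\sum_{i\in\alpha\setminus\{k+1\}}2^i,\qquad p(z)=(z-1)^{k-1}(z-\mu_0).$$

Then $s_\alpha\ne s_\beta$ and $\dot p_\alpha(z)=-s_\alpha(z-1)^{k-2}(z-\mu_0)$. Differentiate the identities $p_\alpha(N)w_\alpha=0$ and $p_\beta(N)w_\beta=0$ and subtract. The terms containing $\dot N$ cancel, leaving

$$p(N_0)(\dot w_\alpha-\dot w_\beta)=(s_\alpha-s_\beta)(N_0-I)^{k-2}(N_0-\mu_0I)v. \tag{6}$$

By (c), $N_0-I$ maps $V_i\setminus V_{i-1}$ into $V_{i-1}\setminus V_{i-2}$ for $2\le i\le k$. By (d), $(N_0-\mu_0I)v\in V_{k-1}\setminus V_{k-2}$. Since $\mu_0\neq1$, we also have $(N_0-\mu_0I)e_k\in V_k\setminus V_{k-1}$. So the right side of (6) and $p(N_0)e_k$ are both nonzero multiples of $e_1$. Hence

$$\dot w_\alpha-\dot w_\beta\in\kappa e_k+\ker p(N_0)\quad\text{for some }\kappa\ne0 .$$

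The functional $v^tQ_0$ vanishes on $\ker p(N_0)=V_{k-1}\oplus\mathbf Rv$. It follows that

$$\dot f_\alpha-\dot f_\beta=2v^tQ_0(\dot w_\alpha-\dot w_\beta)=2\kappa\,\xi\,t_{kk}\ne0 .$$

*Step 4: choice of the parameters.* Take a small closed rectangle around $(0,\mu_0)$ on which no $\partial(f_\alpha-f_\beta)/\partial\epsilon$ vanishes. Let $J$ be its $\mu$-interval, chosen so that $f_\alpha(0,\cdot)$ has opposite signs at the two ends. Fix a sufficiently small $\epsilon>0$.

Since $f_\alpha=f_\beta$ at $\epsilon=0$, no two of the functions $f_\alpha(\epsilon,\cdot)$ agree anywhere on $J$. So they can be listed as $f_1<\dots<f_L$ throughout $J$. All are negative at one end of $J$, and all are positive at the other. For $1\le l<L$, the sum $f_l+f_{l+1}$ has a zero in $J$, and there $f_l<0<f_{l+1}$.

Thus for each $l=0,\dots,L$ there is a $\mu$ at which exactly $l$ of the functions are negative and the rest are positive. The corresponding pair is regular and has $\binom{m-1}k+l$ solutions. Since $\binom{m-1}k+L=\binom mk$, the proof is complete. □

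It remains to construct problems without solutions.

**Proposition 13.** Let $A$ be not definite and let $1\le k\le n-1$. Then $c(Q,A)=0$ for some $Q\in\mathcal S^n_k$. If $A$ is singular, indefinite or skew-symmetric, then $0$ persists in $\mathcal S^n_k$.

**Proof.** Let $D$ be a diagonal matrix of order $n-2$ with $k-1$ entries equal to $-1$ and the others equal to $1$.

*Case 1: $A$ is singular.* Take $v\ne0$ with $A^tv=0$. If $v^tQv<0$, then $AXA^t+Q$ is never positive semidefinite.

*Case 2: $A$ is nonsingular and indefinite.* There is a nonsingular indefinite compression $A'$ of order two. This follows by diagonalization if $A$ is symmetric, and by repeated use of Lemma 10(ii) otherwise. In a suitably ordered basis of isotropic vectors,

$$A'=\begin{bmatrix}0&a\\b&0\end{bmatrix},\qquad |a|\ge|b|>0,\quad a+b\ne0 .$$

Let $Q'=\operatorname{diag}(1,-1)$. If $ab>0$, then $Q'^{-1}A'$ has no real eigenvector. If $ab<0$, its eigenvectors $(x,y)$ satisfy $x^2/y^2=|a/b|>1$. In both cases, $\{0\}$ is the only invariant subspace on which $Q'$ is negative semidefinite.

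Invariant subspaces for the pair $(Q'\oplus D,A'\oplus0)$ split, and $\nu(D)=k-1$. So this pair has no candidate, and it is regular with count $0$. Apply Lemma 9(i), Fact 2 and Fact 1.

*Case 3: $A$ is nonsingular and semidefinite.* Take $A$ positive semidefinite. We claim that $c(Q,A)=0$ whenever $Q$ is nonsingular and

$$A^tv=-Av,\qquad Qv=-\theta Av\qquad\text{for some }v\ne0,\ \theta>0. \tag{7}$$

Suppose $U$ is a basis matrix of an admissible subspace, with $QU=AUC$. By the remark after (2), $C$ has no positive eigenvalue. By (7),
$$v^tQU=v^tAUC=\theta^{-1}v^tQUC,$$
so $v^tQU=0$. Also $v^tQv=0$. Fact 3 gives $Qv=0$, a contradiction. This proves the claim.

Since $A$ is not definite, there is a unit vector $v\in\ker(A+A^t)$. The vector $w=-Av$ is nonzero and orthogonal to $v$. Let $Q$ act as $vw^t+wv^t$ on $\operatorname{span}(v,w)$, and as $D$ in an orthonormal basis of the orthogonal complement. Then $Q\in\mathcal S^n_k$ and (7) holds with $\theta=1$.

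If $A$ is skew-symmetric, (7) holds whenever $A^{-1}Q$ has a negative eigenvalue. After a congruence, $A=\begin{bmatrix}0&1\\-1&0\end{bmatrix}\oplus A''$. For $Q=\operatorname{diag}(1,-1)\oplus\tau D$ with small $\tau>0$, the number $-1$ is a simple eigenvalue of $A^{-1}Q$. So a negative eigenvalue exists for all nearby $Q$. □

We can now prove the main result.

**Theorem 14.** Let $A\in\mathbf R^{n\times n}$ have rank $r$, and put $\mathcal C(A)=\{c(Q,A):Q\in\mathcal S^n\}$.

(i) If $A$ is definite, then $\mathcal C(A)=\{1\}$.

(ii) If $A$ is not definite but is semidefinite or symmetric, then $\mathcal C(A)=\{0,1,\infty\}$. The value $1$ persists. The value $0$ persists if, and only if, $A$ is singular, indefinite or skew-symmetric.

(iii) If $A$ is indefinite and not symmetric, then
$$\mathcal C(A)=\Big\{0,1,2,\dots,\binom r{\lfloor r/2\rfloor}\Big\}\cup\{\infty\},$$
and every finite value persists. Moreover, for $1\le k\le r-1$, the finite values taken on $\mathcal S^n_k$ are exactly $0,1,\dots,\binom rk$, and each persists in $\mathcal S^n_k$.

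**Proof.** Part (i) is the implication from definiteness to the GUS property in [3, Theorem 17].

Let $A$ be not definite and let $v$ be isotropic. Then $svv^t$ solves $SDLCP(0,L_A)$ for every $s\geq0$, so $\infty\in\mathcal C(A)$. For $Q\succ0$ the only admissible subspace is $\{0\}$, so $1$ persists. The assertions about the value $0$ follow from Proposition 13 and Theorem 7 when $n\ge2$. When $n=1$, we have $A=0$, and every $Q<0$ gives no solution. Theorem 6 now completes (ii).

Let $A$ be mixed. Every point of a finite solution set is isolated, so Theorem 5 gives the upper bounds in (iii). If $r=1$, nothing more is needed.

Let $r\ge2$, and write $A=B_1B_2^t$ with $B_1,B_2$ of size $n\times r$ and rank $r$. For $U\in\mathbf R^{n\times r}$,
$$\det(U^tAU)=\det(U^tB_1)\det(B_2^tU)$$
is a nonzero polynomial in $U$. The polynomial map $U\mapsto U^t(A-A^t)U$ is also nonzero. Since $U^tAU$ is indefinite on a nonempty open set of $U$, the matrix $A$ has a nonsingular mixed compression of order $r$. By Lemma 10(ii), it has one of every order from $2$ to $r$.

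Let $1\le k\le r-1$ and $1\le j\le\binom rk$. Choose $m$ with $k+1\le m\le r$ and $\binom{m-1}k\le j\le\binom mk$. Apply Proposition 12 to a nonsingular mixed compression of order $m$, and then Lemma 9(ii). This shows that $j$ persists in $\mathcal S^n_k$. Taking $k=\lfloor r/2\rfloor$ gives the formula for $\mathcal C(A)$. □

By Theorem 14(i) and Proposition 13, definiteness can be tested on a single inertia.

**Corollary 15.** Fix $k$ with $1\le k\le n-1$. Then $A$ is definite if, and only if, $SDLCP(Q,L_A)$ has a solution for every $Q\in\mathcal S^n_k$.

The next corollary is the almost-everywhere counterpart of the theorem of [3].

**Corollary 16.** Fix $k$ with $1\le k\le n-1$. For $A\in\mathbf R^{n\times n}$, statements (i)–(iii) are equivalent.

(i) $A$ is nonsingular, semidefinite and not skew-symmetric.

(ii) $SDLCP(Q,L_A)$ has exactly one solution for almost every $Q\in\mathcal S^n$.

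(iii) $SDLCP(Q,L_A)$ has a solution for all $Q$ in a dense subset of $\mathcal S^n_k$.

If $A$ is nonsingular and $A^t\ne\pm A$, they are also equivalent to:

(iv) At least one of the integers $0,1,\dots,\binom nk$ does not persist in $\mathcal S^n_k$.

**Proof.** Theorem 7 shows that (i) implies (ii). Clearly (ii) implies (iii) and (iv). Proposition 13 shows that (iii) implies (i). Under the additional hypothesis, if (i) fails then $A$ is mixed of rank $n$, and (iv) fails by Theorem 14(iii). □

We close with two examples. For

$$A=\begin{bmatrix}1&-2\\2&-1\end{bmatrix},\qquad Q=-\begin{bmatrix}1&2\\2&1\end{bmatrix},$$

the solutions are $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$, which attains the bound $\binom21$.

All three cases of Theorem 14 occur in the family

$$A_s=\begin{bmatrix}1&1\\-1&s\end{bmatrix}\oplus I_8 .$$

For $s>0$ there is exactly one solution for every $Q$. For $s=0$ there is exactly one for almost every $Q$, while some $Q$ give none and some give infinitely many. For every $s\in(-1,0)$, each of the numbers $0,1,\dots,252$ occurs on an open set of $Q$.
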